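# Stable Violated Constraints for Average Precision in Optimal Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Support vector machines for mean average precision (MAP) are trained by repeatedly finding a most violated constraint. For a query with n documents, P of them relevant, the best known algorithm does so in O(n log(P+1)) time. However, this constraint jumps as the scores change, and the training methods built on it have guarantees of order 1/ε at accuracy ε. We show that a stronger answer can be computed in the same time. For any μ > 0, our algorithm returns a valid constraint whose violation is within μ of the maximum and whose normal vector is 3/μ-Lipschitz in the scores. This lowers the dependence of the training time on ε to 1/√ε for the unchanged SVM objective. The Lipschitz constant is optimal up to an absolute factor, and so is the running time when P ≤ n/2. The method extends to average precision at any rank cutoff, where it also finds the exact most violated constraint in O(n log(P+1)) time.

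**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]: Retrieval Models

**General Terms:** Algorithms, Theory

**Keywords:** Ranking, Structural SVMs, Loss-Augmented Inference, Smoothing

## 1. INTRODUCTION

Structural SVMs learn ranking functions by minimizing a convex upper bound on MAP loss. Yue et al. [18] made this approach tractable. Their main theorem states that a greedy algorithm finds the most violated of the exponentially many constraints. With P relevant and N non-relevant documents, and n = P + N, it takes O(n log n + PN) time.

Later work has sought faster training in two ways. One is to find the same constraint more quickly [10, 11]. Mohapatra et al. [11] reach O(n log(P+1)) time and give a matching comparison lower bound when N > P. This leaves the number of calls unchanged, and the published guarantees for solvers using such calls are of order 1/ε [7, 9, 16].

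The other way is to reduce the number of calls by smoothing the objective [13]. Zhang et al. [19] obtain order 1/√ε for ROCArea and the precision/recall break-even point, and list further ranking losses as future work. Pillutla et al. [14] accelerate any structural SVM for which a smooth inference oracle is available, but we know of no efficient oracle of this kind for MAP. Smoothing MAP itself [6] gives up convexity.

We strengthen the theorem of [18], and its improvement in [11], so that both gains are available together. The following all take O(n log(P+1)) time.

- For every μ > 0, we find a constraint that is within μ of most violated and is 3/μ-Lipschitz in the scores, whatever the list length. The case μ = 0 is the known exact result (Theorem 1).
- For average precision at any rank cutoff, we find the exact most violated constraint. We also find a stable one, with Lipschitz constant O(log(P+1)/μ) (Theorem 2).

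Cutoffs break the monotonicity on which [11, 18] rely. They have been treated for other measures [5]. For average precision, the best earlier method we know is dynamic programming over interleavings, as in [17], which is quadratic in the worst case.

Several of our tools are borrowed: quadratically regularized top-k sums (see [4, 15]), pooling of adjacent violators [3], and lazily built search trees [8]. What is new is a relaxation of the MAP hinge loss that stays convex, is smooth uniformly in n, and has only P variables.

After setting up the problem, we give the algorithm, prove it correct and bound its running time. We then treat cutoffs and training, and close with lower bounds. As in [11, 18], arithmetic operations and comparisons have unit cost.

## 2. THE LEARNING PROBLEM

Fix a query **x** with P, N ≥ 1. A weight vector w gives document d the score $w^T\phi(\mathbf x,d)$. We collect the scores in $z=(a,b)$, with $a\in\mathbb R^P$ for the relevant documents and $b\in\mathbb R^N$ for the others.

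For a ranking y, let $r_i$ be the number of non-relevant documents ahead of the ith relevant document from the top. One minus the average precision of y equals

$$\Delta(y)=\sum_{i=1}^P \ell_i(r_i),\qquad \ell_i(j)=\frac{j}{P(i+j)}.$$

We extend each $\ell_i$ to a concave function on [0, N] by linear interpolation between integers.

Let $\kappa=2/(PN)$. With the combined feature map of [18], ranking y imposes the constraint $\xi\ge H(y;z)$ on the slack ξ of the query, where

$$H(y;z)=\Delta(y)-\kappa\sum_{(i,j)\text{ misordered in }y}(a_i-b_j)=:\Delta(y)+\langle g_y,z\rangle .$$

The sum is over relevant/non-relevant pairs. The hinge loss is $L(z)=\max_y H(y;z)\ge0$, and a maximizing y gives a most violated constraint.

We measure scores and gradients in the mutually dual norms

$$\|z\|_\circ^2=\frac{\|a\|^2}{P}+\frac{\|b\|^2}{N},\qquad \|g\|_*^2=P\|g^a\|^2+N\|g^b\|^2 .$$

Norms without a subscript are Euclidean.

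### 2.1 Exact vs Stable Constraints

A small example shows the difficulty. Take one relevant document d with score 1/3, and non-relevant documents $e_1,e_2$ with scores δ and −δ.

| Ranking | H | $g_y$ |
|---|---|---|
| $d,e_1,e_2$ | 0 | (0, 0, 0) |
| $e_1,d,e_2$ | 1/6 + δ | (−1, 1, 0) |
| $e_2,d,e_1$ | 1/6 − δ | (−1, 0, 1) |
| $e_1,e_2,d$ | 0 | (−2, 1, 1) |

**Table 1: A Jump in the Most Violated Constraint**

The maximizer jumps at δ = 0 because two documents of equal relevance tie. The ROCArea hinge loss is a sum over relevant/non-relevant pairs and can be smoothed one pair at a time. For MAP, the order within each class must be smoothed too.

Call an affine function A *μ-tight at z* if $A\le L$ everywhere and $A(z)\ge L(z)-\mu$. The constraint $\xi\ge A$ is then implied by the original constraints, and its violation at z is within μ of the largest.

**Definition 1.** A *(μ, Λ)-oracle* returns the value and gradient of a fixed convex function $\tilde L$ such that, for all z and z′,

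$$L(z)\le\tilde L(z)\le L(z)+\mu,\qquad \|\nabla\tilde L(z)-\nabla\tilde L(z')\|_*\le\Lambda\|z-z'\|_\circ .$$

The tangent of $\tilde L-\mu$ at z is μ-tight at z. We call it a *stable constraint*.

## 3. OPTIMIZING AVERAGE PRECISION

### 3.1 Structural SVMs

Suppose there are m training queries and $\|\phi\|\le R$. Eliminating the slacks from the problem in [18] and dividing by its parameter C gives the following form.

**Optimization Problem 1.** (Structural SVM)

$$J^*=\min_w J(w),\qquad J(w)=\frac{\|w\|^2}{2C}+\frac1m\sum_{q=1}^m L_q(z_q(w)).$$

The restart argument of [2] turns stable constraints into a solver for OP 1.

**Proposition 1.** *Suppose each query has a (μ, β/μ)-oracle for every μ > 0. For $0<\epsilon\le1/2$, a w with $\mathbb E J(w)\le J^*+\epsilon$ can be found with*

$$O\big(m\log(1/\epsilon)+R\sqrt{\beta mC/\epsilon}\big)$$

*single-query oracle calls.*

*Proof.* Consider an average of m convex functions with Γ-Lipschitz gradients, plus $\|w\|^2/(2C)$. By [1, Theorem 2.1], its expected optimality gap can be divided by 4 using $O(m+\sqrt{m\Gamma C})$ component gradients.

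Start from $w_0=0$. In stage s ≥ 1, apply this result from $w_{s-1}$, with each $L_q$ replaced by its smoothing at $\mu_s=2^{-s}$. Since $\|z_q(w)\|_\circ^2\le2R^2\|w\|^2$, we may take $\Gamma=2R^2\beta/\mu_s$.

The errors $e_s=\mathbb EJ(w_s)-J^*$ satisfy $e_0\le1$ and $e_s\le\mu_s+(e_{s-1}+\mu_s)/4$. Hence $e_s\le3\mu_s$ by induction. Summing the costs up to $s=\lceil\log_2(3/\epsilon)\rceil$ gives the bound. □

The task is therefore to build a fast oracle in which β does not grow with the number of documents.

### 3.2 Finding a Stable Constraint

We start from a fact noted in [18].

**Observation 1.** *Among rankings with given $r_1\le\dots\le r_P$, the value of H is largest when each relevance class is sorted by decreasing score.*

We replace both sorts by smooth operations. For $v\in\mathbb R^K$, real $t\in[0,K]$ and μ ≥ 0, define

$$T_\mu(t;v)=\max\Big\{\sum_j \big[x_jv_j+\mu x_j(1-x_j)\big] : x\in[0,1]^K,\ \sum_jx_j=t\Big\}.\tag{1}$$

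This function is concave in t and convex in v. It equals 0 at t = 0 and $\mathbf 1^Tv$ at t = K. The function $T_0$ linearly interpolates the sums of the t largest entries of v, and

$$T_0\le T_\mu\le T_0+\mu K/4.\tag{2}$$

For μ > 0 the maximizer in (1) is unique, and we denote it by $x[t;v]$. The differences

$$\tilde v_i=T_\mu(i;v)-T_\mu(i-1;v)$$

are nonincreasing in i. At μ = 0 they are the sorted entries of v.

Let $\mathcal R=\{r\in\mathbb R^P:0\le r_1\le\dots\le r_P\le N\}$, and set $r_0=0$. Our relaxation is

$$L_\mu(z)=\max_{r\in\mathcal R}\sum_{i=1}^P f_i(r_i),\qquad f_i(t)=\ell_i(t)+\kappa\big(T_\mu(t;b)-\tilde a_it\big).\tag{3}$$

For μ > 0, we associate with r the vector $g(r)$ given by

$$g^a(r)=-\kappa\sum_{i=1}^P(r_i-r_{i-1})\big(\mathbf 1-x[i-1;a]\big),\qquad g^b(r)=\kappa\sum_{i=1}^Px[r_i;b].\tag{4}$$

Algorithm 1 solves (3). A *block* is an interval I of indices. Its *value* is the smallest maximizer of $f_I=\sum_{i\in I}f_i$.

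**Algorithm 1** Finding a stable constraint

```
1: Input: a, b, μ ≥ 0
2: compute ã_1, ..., ã_P; start with an empty stack
3: for i = 1, ..., P do
4:     push the block {i}
5:     while the top block has a smaller value than the one below it do
6:         replace the two blocks by their union
7:     end while
8: end for
9: r_i ← value of the block containing i, for all i
10: if μ > 0, return Σ f_i(r_i) and g(r)
11: otherwise return the ranking given by r and Observation 1
```

#### 3.2.1 Proof of Correctness

We use two standard facts. First, suppose $\Phi(x)+\sigma\|x\|^2$ is concave on a convex set, with σ > 0, and $x^*$ maximizes Φ there. Then $\Phi(x)\le\Phi(x^*)-\sigma\|x-x^*\|^2$, so for every vector e,

$$\max_x\{\Phi(x)+\langle e,x\rangle\}\le\Phi(x^*)+\langle e,x^*\rangle+\frac{\|e\|^2}{4\sigma}.\tag{5}$$

Second, suppose F is convex and at each z some vector g satisfies

$$F(z+h)\le F(z)+\langle g,h\rangle+\tfrac\Lambda2\|h\|^2\quad\text{for all }h.\tag{6}$$

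Then g is the only subgradient at z, so $g=\nabla F(z)$, and ∇F is Λ-Lipschitz [12, Theorem 2.1.5]. Rescaling coordinates gives the same statement for $\|\cdot\|_\circ$ and $\|\cdot\|_*$.

**Lemma 1.** *Let μ > 0. Let $x_j(\theta)$ be $\frac12+\frac{v_j-\theta}{2\mu}$ clipped to [0, 1], and let $S(\theta)=\sum_jx_j(\theta)$.*

*(a) A number θ is a supergradient of $T_\mu(\cdot;v)$ at t if and only if S(θ) = t. In that case $x[t;v]=x(\theta)$.*

*(b) $T_\mu(t;v+h)\le T_\mu(t;v)+\langle x[t;v],h\rangle+\|h\|^2/(4\mu)$.*

*(c) The map $v\mapsto\tilde v$ is 1-Lipschitz.*

*Proof.* Maximizing $T_\mu(t;v)-\theta t$ over t amounts to maximizing $\sum_j[(v_j-\theta)x_j+\mu x_j(1-x_j)]$ over the cube. The unique solution is x(θ), which proves (a). Part (b) is (5) with σ = μ.

The function S is continuous with range [0, K], and each $x_j(\theta)$ is nonincreasing. So by (a), $x[t;v]$ is coordinatewise nondecreasing in t. By (b) and (6), $v\mapsto\tilde v$ is continuously differentiable, and row i of its Jacobian is $x[i;v]-x[i-1;v]\ge0$. Each row sums to 1. Each column also sums to 1, by telescoping. A doubly stochastic matrix has spectral norm at most 1, which proves (c). □

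Substituting a smooth sort into a convex function need not preserve convexity. Here it does, because r is monotone.

**Lemma 2.** *For μ ≥ 0, the function $L_\mu$ is convex and $L\le L_\mu\le L+\mu$.*

*Proof.* First let μ = 0. For integer r, Observation 1 shows that $\sum_if_i(r_i)$ is the largest H among rankings with that r. For real $r\in\mathcal R$, draw U uniformly from [0, 1) and round every $r_i$ to $\lfloor r_i+U\rfloor$. The result lies in $\mathcal R$. Its expected objective equals that of r, since each $f_i$ is linear between integers. Thus $L_0=L$.

For any μ, summation by parts gives

$$-\sum_i\tilde a_ir_i=\sum_i(r_i-r_{i-1})\big(T_\mu(i-1;a)-\mathbf 1^Ta\big).\tag{7}$$

The coefficients $r_i-r_{i-1}$ are nonnegative and sum to at most N. Hence the objective of (3) is convex in z for each r, and so is its maximum. By (2) and (7), the objective exceeds its value at μ = 0 by an amount between 0 and

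$$\kappa\big(P\cdot\mu N/4+N\cdot\mu P/4\big)=\mu.\qquad\square$$

**Lemma 3.** *Let μ > 0 and let r solve (3) at z. For every $h=(h^a,h^b)$,*

$$L_\mu(z+h)\le L_\mu(z)+\langle g(r),h\rangle+\frac{3}{2\mu}\|h\|_\circ^2 .$$

*Proof.* Expanding each $T_\mu(r_i;b)$ by (1) gives

$$L_\mu(z)=\max_X\ \sum_i\ell_i\Big(\sum_jX_{ij}\Big)+\kappa\sum_{i,j}\big[X_{ij}(b_j-\tilde a_i)+\mu X_{ij}(1-X_{ij})\big].$$

Here X ranges over the convex set of matrices in $[0,1]^{P\times N}$ whose vector of row sums lies in $\mathcal R$. The maximizer has rows $x[r_i;b]$. Since the $\ell_i$ are concave, (5) applies with σ = κμ.

Let e be the change in $\tilde a$ when a becomes $a+h^a$. The coefficient of $X_{ij}$ changes by $\kappa(h^b_j-e_i)$, so

$$L_\mu(z+h)\le L_\mu(z)+\langle g^b(r),h^b\rangle-\kappa\sum_ir_ie_i+\frac{\kappa}{4\mu}\sum_{i,j}(h^b_j-e_i)^2 .$$

Lemma 1(c) gives $\|e\|\le\|h^a\|$. The last term is therefore at most

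$$\frac{\kappa}{2\mu}\big(P\|h^b\|^2+N\|h^a\|^2\big)=\frac{\|h\|_\circ^2}{\mu}.$$

By (7) and Lemma 1(b),

$$-\kappa\sum_ir_ie_i\le\langle g^a(r),h^a\rangle+\frac{\kappa N\|h^a\|^2}{4\mu}\le\langle g^a(r),h^a\rangle+\frac{\|h\|_\circ^2}{2\mu}.$$

Adding the two bounds proves the lemma. □

The next lemma is classical (see [3]). We include a proof because Section 3.3 needs both parts.

**Lemma 4.** *(a) Let ρ maximize $\sum_{i\in I}f_i(r_i)$ over nondecreasing vectors in $[0,N]^I$, and let $c\in[0,N]$. Then min(ρ, c) is optimal under the added bound r ≤ c, and max(ρ, c) is optimal under r ≥ c.*

*(b) After iteration p of Algorithm 1, the block values form a vector $\rho^p$ that maximizes $\sum_{i\le p}f_i(r_i)$ over nondecreasing vectors in $[0,N]^p$.*

*Proof.* (a) By symmetry we treat the upper bound, and we may assume c > 0. Split the indices into a lower group with $\rho_i<c$ and an upper group with $\rho_i\ge c$. No order constraint between the groups is tight, so by concavity ρ is optimal on each group separately. This settles the lower group.

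Lowering an initial segment of the upper group cannot improve ρ. So the left derivatives $f_i'(\rho_i-)$ have a nonnegative sum over each such segment, and by concavity so do the $f_i'(c-)$. For nondecreasing r ≤ c, summation by parts over the upper group gives

$$\sum_i\big(f_i(r_i)-f_i(c)\big)\le-\sum_if_i'(c-)(c-r_i)\le0 .$$

(b) We claim that on each block, the constant vector at the block's value is optimal for that block alone. This is clear for singletons.

Suppose consecutive blocks I, I′ with values t > t′ are merged. By (a), the optimum on their union is

$$\max_c\big[f_I(\min(t,c))+f_{I'}(\max(t',c))\big].$$

By concavity this maximum is attained at some $c\in[t',t]$. Hence a constant vector is optimal, and the claim follows by induction. When an iteration ends, the block values are in order, so these separate optima are jointly feasible. □

These lemmas give the main result.

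**Theorem 1.** *For every μ > 0, Algorithm 1 is a (μ, 3/μ)-oracle for the MAP hinge loss. For μ = 0 it returns a most violated constraint. In both cases it can be implemented in O(n log(P+1)) time, with a constant independent of μ.*

*Proof.* By Lemma 4(b), the computed r solves (3). For μ > 0, Lemmas 2 and 3 together with (6) verify Definition 1. For μ = 0 the block values are integers, so the ranking returned attains $L_0=L$. The time bound is proved next. □

#### 3.2.2 Running Time

Sorting b would be too slow when P is small. Following [8, 11], we split the scores at medians only where a search needs them.

**Lemma 5.** *Let $v\in\mathbb R^K$ with K ≤ n. A request is a concave function γ on [0, K] that is linear between integers, with each slope available in O(1) time. Its answer consists of the smallest maximizer t of $T_\mu(\cdot;v)+\gamma$, the number $T_\mu(t;v)$, and, if μ > 0, a θ with S(θ) = t. Any O(P) successive requests can be answered in O(n log(P+1)) total time.*

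*Proof.* Let μ > 0. Give each *breakpoint* $u=v_j\pm\mu$ the corresponding sign $s_u=\pm1$. The maximization in the proof of Lemma 1(a) yields

$$S(\theta)=\frac1{2\mu}\sum_us_u(u-\theta)_+,\qquad T_\mu(S(\theta);v)=\theta S(\theta)+\frac1{4\mu}\sum_us_u(u-\theta)_+^2 .$$

Both quantities are determined by the sums of $s_u$, $s_uu$ and $s_uu^2$ over the breakpoints above θ.

We build a balanced search tree on the breakpoints lazily, breaking ties by index. A node holds an unsorted set of consecutive breakpoints, together with the three sums over all larger ones. On its first visit we find the median θ of the set and create the two children, in time linear in the size of the set. We also compute S(θ) and locate it among the integers by binary search.

By Lemma 1(a) and the sum rule for supergradients, the maximizer is $S(\theta^*)$ for any $\theta^*$ with

$$0\in\theta^*+\partial\gamma(S(\theta^*)),$$

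and such a $\theta^*$ exists. Both endpoints of the possibly unbounded interval $\theta+\partial\gamma(S(\theta))$ are nondecreasing in θ. At each node we can therefore stop, or choose the correct child, in O(1) time.

If the descent does not stop, it ends in an interval that contains $\theta^*$ and no breakpoint. There S is a known affine function. If S is constant, its value is t. Otherwise $T_\mu$ is a known quadratic on the image of the interval. A binary search over the integers, followed by at most one linear equation, then finds t and hence θ.

For μ = 0 we build the tree on the entries of v and store sums of larger entries. The node whose median is the jth largest entry gives the slope of $T_0+\gamma$ on [j−1, j]. The descent finds the last j at which this slope is positive, or 0 if there is none.

At depth d, at most $\min(2^d,O(P))$ nodes are visited, each of size $O(K/2^d)$. Splitting therefore costs O(n log(P+1)) in total. The descents cost O(P log n). Locating the values S(θ) costs $O(\min(n,P\log n)\log n)$. These last two costs are O(n) if $P<\sqrt n$. Otherwise they are O(n log n), which is then O(n log(P+1)). □

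A request can also evaluate $T_\mu$ at a prescribed integer $t_0$: take $\gamma(t)=-M|t-t_0|$ with $M>\|v\|_\infty+\mu$. Applying this to a implements line 2.

Algorithm 1 creates at most 2P − 1 blocks. Each $f_I/(\kappa|I|)$ has the form $T_\mu(\cdot;b)+\gamma$. The slopes of γ take O(1) time, using prefix sums of $\tilde a$ and the identity

$$\sum_{i=i_1}^{i_2}\ell_i(j)=\frac jP\big(\eta_{i_2+j}-\eta_{i_1+j-1}\big),$$

where $\eta_0,\dots,\eta_n$ are the harmonic numbers. Lemma 5 thus supplies all block values and their objective values.

For μ > 0, Lemma 1(a) expresses each coordinate of $g^b$ as one common piecewise linear function of the document's score, with O(P) known breakpoints. The same holds for $g^a$. We sort these breakpoints, tabulate the pieces, and locate each score by binary search.

For μ = 0, we partition b at the ranks $r_1,\dots,r_P$ by multiple selection. As in [11], adjacent non-relevant documents may be left in any order, which changes neither Δ nor $g_y$. Either output step takes O(n log(P+1)) time. This completes the proof of Theorem 1.

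### 3.3 Rank Cutoffs

Evaluations often credit only the top k positions, where 1 ≤ k ≤ n. The loss becomes

$$\Delta^k(y)=1-\frac1P\sum_{i:\,i+r_i\le k}\frac{i}{i+r_i},$$

and we write $L^k$ for its hinge loss. The terms are no longer concave. For P = 1 and k = 3, for example, the loss grows by 1/2, 1/6 and then 1/3 as $r_1$ increases. We restore concavity by fixing the number of relevant documents in the top k. One run of Algorithm 1 then serves all the resulting subproblems.

**Theorem 2.** *For every cutoff k, a most violated constraint for $L^k$ can be found in O(n log(P+1)) time. For every μ > 0, the loss $L^k$ has a*

$$\Big(\mu,\ \frac{6+4\ln(P+1)}{\mu}\Big)\text{-oracle}$$

*with the same running time, counting exp and ln as single operations.*

*Proof.* **Subproblems.** Let $\max(0,k-N)\le p\le\min(P,k)$. A ranking has exactly p relevant documents in its top k if and only if its vector r lies in

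$$\mathcal R_p=\{r\in\mathcal R: r_i\le k-p\text{ for }i\le p,\ \ r_i\ge k-p\text{ for }i>p\}.$$

Let $\bar f_i$ be $f_i$ with $\ell_i$ replaced by the constant 1/P, and put

$$V_p(z)=\max_{r\in\mathcal R_p}\ \sum_{i\le p}f_i(r_i)+\sum_{i>p}\bar f_i(r_i).$$

The loss terms here are concave and linear between integers. The set $\mathcal R_p$ is convex and is preserved by the rounding in Lemma 2. So the proofs of Lemmas 2 and 3 apply to each $V_p$ unchanged. In particular,

$$L^k\le\max_pV_p\le L^k+\mu .$$

Let $\tau_i$ be the smallest maximizer of $\bar f_i$. It is nondecreasing in i, because $\tilde a_i$ is nonincreasing. By Lemma 4 for i ≤ p, and by termwise maximization for i > p, a maximizer for $V_p$ is

$$r^p_i=\begin{cases}\min(\rho^p_i,\,k-p)&i\le p,\\ \max(\tau_i,\,k-p)&i>p.\end{cases}$$

**Solving all subproblems at once.** The table $(p,i)\mapsto r_i^p$ splits into O(P) rectangles, on each of which it is constant:

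1. For each block I, with value t, take the indices in I and those p for which I is on the stack after iteration p and t < k − p. These p form an interval.
2. For each i, take the p with p < i and $\tau_i>k-p$.
3. For each p, take the indices i ≤ p with $\rho_i^p\ge k-p$. Take separately the indices i > p with $\tau_i\le k-p$.

We obtain the first kind by recording when blocks enter and leave the stack. We obtain the third by binary search on the stack and on τ. Lemma 5 provides all $\tau_i$, and $T_\mu(t;b)$ for every table entry t, with O(P) requests.

Each rectangle contributes the same amount to $V_p$ for every p it meets. This amount takes O(1) time by the interval sums of Section 3.2.2. A difference array over p then gives all the $V_p$. For μ = 0, the best p and its vector $r^p$ yield an exact most violated constraint.

**The stable constraint.** For μ > 0, set $\lambda=\mu/\ln(P+1)$ and

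$$\tilde L=\lambda\ln\sum_pe^{V_p/\lambda}.$$

This function is convex. There are at most P + 1 values of p, so $L^k\le\tilde L\le L^k+2\mu$. Let $\pi_p\propto e^{V_p(z)/\lambda}$ be probabilities. Lemma 3 gives

$$\tilde L(z+h)-\tilde L(z)\le\frac{3}{2\mu}\|h\|_\circ^2+\lambda\ln\sum_p\pi_pe^{\langle g(r^p),h\rangle/\lambda}.$$

By (4), the entries of $g^a$ lie in [−2/P, 0] and those of $g^b$ lie in [0, 2/N]. Hence the numbers $\langle g(r^p),h\rangle$ lie in an interval of length at most $2\sqrt2\|h\|_\circ$. Hoeffding's lemma bounds the last term by

$$\Big\langle\sum_p\pi_pg(r^p),h\Big\rangle+\frac{\|h\|_\circ^2}{\lambda}.$$

By (6), the gradient of $\tilde L$ is $\sum_p\pi_pg(r^p)$, and it is $(3+2\ln(P+1))/\mu$-Lipschitz.

It remains to compute this gradient. Since $g^a$ is linear in r, its part requires only $\sum_p\pi_pr^p$. We get that vector from the rectangles, using prefix sums of π and a difference array over i. The other part is a sum of O(P) vectors $\kappa\,x[t;b]$, one for each rectangle, weighted by the rectangle's π-mass times its number of indices i. Both parts are evaluated as in Section 3.2.2. Running the construction with μ/2 gives the stated constants. □

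### 3.4 Comparison with Previous SVM Methods

Proposition 1 now applies with β = 3, or with β = O(log(P+1)) under a cutoff.

**Corollary 1.** *OP 1 can be solved to expected error ε ≤ 1/2 with $O(m\log(1/\epsilon)+R\sqrt{mC/\epsilon})$ calls to Algorithm 1. With a cutoff, the oracle of Theorem 2 gives the same bound with the second term multiplied by $\sqrt{\log(P+1)}$, for the largest P among the queries.*

| Method | Single-query calls |
|---|---|
| One-slack cutting planes [7] with [11] | $m+mCR^2/\epsilon$ |
| Block-coordinate Frank-Wolfe [9] with [11] | $m+CR^2/\epsilon$ |
| Stochastic subgradients [16] with [11] | $CR^2/\epsilon$ |
| Corollary 1 | $m+\sqrt{mCR^2/\epsilon}$ |

**Table 2: Training Guarantees, up to Logarithmic Factors**

In every row, a call costs O(n log(P+1)) plus the work of computing the query's scores and combining its feature vectors. Our bound is the smallest once $CR^2/\epsilon$ is large compared with m. In that regime, the guaranteed number of passes over the data drops to its square root.

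The earlier bounds can also be stated in terms of the largest norm of a constraint vector in weight space. That norm is O(R) and can be smaller on particular datasets. Table 2 compares worst cases for a given R.

## 4. LOWER BOUNDS

We now show that Theorem 1 cannot be improved by choosing the nearly violated constraints in some other way. Both bounds below apply to any rule that assigns to each z an affine function $A_z$ that is μ-tight at z. We write G(z) for the gradient of $A_z$.

### 4.1 Stability

**Theorem 3.** *For all P, N ≥ 1 and μ > 0, if G is Λ-Lipschitz from $\|\cdot\|_\circ$ to $\|\cdot\|_*$, then Λ ≥ 1/(24μ).*

*Proof.* Let $\bar g=(-\mathbf 1/P,\mathbf 1/N)$. Reversing y negates $g_y-\bar g$. So the polyhedral convex function $F(z)=L(z)-\langle\bar g,z\rangle$ is nonnegative, and it attains its minimum at some $z^*$. Let y be most violated at $z^*$, and let $\nu=\|g_y-\bar g\|_*$.

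We first show $\nu^2\ge2/3$. Draw y as a path from (−1, −1) to (1, 1), in which a relevant document advances X by 2/P and a non-relevant one advances Y by 2/N. Then

$$\nu^2=\tfrac12\int (Y^2\,dX+X^2\,dY).$$

Put $W=(XY^2+X^2Y)/2-(X^3+Y^3)/6$. Along the path,

$$Y^2dX+X^2dY-dW=\tfrac12(X-Y)^2(dX+dY)\ge0 .$$

Since W increases by 4/3 between the endpoints, the claim follows.

Choose v with $\|v\|_\circ=1$ and $\langle g_y-\bar g,v\rangle=\nu$. Let $z_\pm=z^*\pm tv$ with t > 0. Then $F(z_+)\ge F(z^*)+t\nu$ and $F(z_-)\ge F(z^*)$. Combining these with $A_{z_\pm}(z_\pm)\ge L(z_\pm)-\mu$ and $A_{z_\pm}(z^*)\le L(z^*)$ gives

$$\langle G(z_+)-\bar g,v\rangle\ge\nu-\mu/t,\qquad\langle G(z_-)-\bar g,v\rangle\le\mu/t .$$

Thus $2t\Lambda\ge\nu-2\mu/t$. Taking t = 4μ/ν yields $\Lambda\ge\nu^2/(16\mu)\ge1/(24\mu)$. □

### 4.2 Time

The lower bound of [11] concerns exact, comparison-based inference. The next theorem allows both approximation and arithmetic. It matches Theorem 1 when N ≥ P.

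**Theorem 4.** *Fix μ ≥ 0. A computation tree that uses +, −, ×, ÷ and three-way sign tests, and outputs G(z) for every $z\in\mathbb R^n$, has depth at least $N\log_3(P+1)$.*

*Proof.* The vector G(z) lies in the convex hull of the $g_y$. Otherwise $A_z$ would exceed L far along a separating direction. Also $A_z(0)\le L(0)\le1$, so

$$\langle G(z),z\rangle\ge\max_y\langle g_y,z\rangle-\mu-1 .$$

Suppose z has distinct entries and y sorts them in decreasing order. Then $g_y$ is the unique maximizer of ⟨·, z⟩ over the hull, and therefore $G(tz)\to g_y$ as t → ∞. There are at least $(P+1)^N$ distinct vectors $g_y$, because each non-relevant document can independently precede any number of the relevant ones.

We may assume the tree is finite. Its tests and outputs are rational functions of the input. For z outside finitely many proper algebraic sets, and for large t, the path of tz is determined by the signs at z of the top-degree homogeneous parts of their numerators and denominators. So for each y there is a leaf whose output tends to $g_y$ along an open set of rays.

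If a rational function tends to one constant along an open set of rays, comparing top-degree parts shows that it tends to that constant along almost every ray. Distinct vectors $g_y$ therefore need distinct leaves, and the bound follows. □

## 5. CONCLUSIONS AND FUTURE WORK

A nearly most violated constraint for MAP can be made optimally stable, up to a constant, in the time previously needed to find an exact one. This reduces the training guarantee for the SVM of [18] from order 1/ε to order 1/√ε. The same algorithm gives exact inference at any rank cutoff within the same time bound.

The proof of Theorem 1 uses only the concavity of the $\ell_i$ and constant-time access to their sums over intervals. It therefore also covers ROCArea, and NDCG with binary relevance and the usual logarithmic discount.

Our results are worst-case bounds, and we have not tested the algorithm experimentally. The lower bounds concern a single call, so we do not claim that Corollary 1 is optimal. It is also open whether the factor ln(P+1) in the stability bound of Theorem 2 is necessary.
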